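# The Error Exponent of Deterministic Learning with Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner with $S$ memory states observes independent tosses of a coin whose bias is either $p$ or $q$, and must say which. Hellman and Cover found the least error of a randomized learner in 1970. For deterministic learners, even the exponential rate at which the error decays with $S$ has remained unknown. We determine this exponent for all distinct $p,q\in(0,1)$. It is a harmonic combination of two growth rates of *ladders*, machines that either advance by one state or fall back. Ladders of length at most $n$ give its value to within $2\log(2n+2)/n$, uniformly in $p$ and $q$. The main step is a converse that extracts a fractional ladder from an arbitrary automaton and then rounds it. For $p,q\in[1/3,2/3]$ we evaluate the exponent in closed form. For example, it equals $\frac12\log(1+\sqrt3)$ for the biases $1/3$ and $2/3$. We also show that randomization strictly increases the exponent for every pair of coins.

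## 1 Introduction

Learning under a memory constraint asks how accurate an algorithm can be when everything it retains about past data must fit into a fixed number of states (Cover, 1969; Steinhardt et al., 2016; Raz, 2018); see Berg et al. (2024) for a survey. Its most basic instance is the choice between two coins. Hellman and Cover (1970) solved this problem for time-invariant machines with randomized updates. With $t_\theta=\log\frac{\theta}{1-\theta}$, their optimal error decays in the number of states with exponent

$$E_{\rm rand}=\tfrac12|t_p-t_q|.$$

Their machine makes some transitions with very small probabilities, and the memory needed to generate such events is not counted. A deterministic learner has to pay for that memory. Its error still decays exponentially, but the known constructions (Shubert, 1974; Chandrasekaran and Lam, 1975) have no matching converse. Berg et al. (2020) bounded the exponent from above and left a gap, and recent work supplies further achievability bounds (Managoli and Prabhakaran, 2026). To our knowledge, the exponent was not known for any pair of distinct biases in $(0,1)$.

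This leaves two questions:

1. What is the error exponent of deterministic machines, and which machines attain it?
2. How much of the randomized exponent is lost?

The answer to the first question is that one may restrict attention to machines arranged on a line. The learner starts in the interior and decides when it reaches an end. One side is built from ladders that the coin $q$ crosses with no net drift and that are as hard as possible for $p$ to cross. The other side reverses these roles. No other transition graph has a better exponent (Theorem 3.1).

The answer to the second question is explicit when both biases lie in $[1/3,2/3]$. There, steps of length one and two suffice (Theorem 4.1). For all distinct biases in $(0,1)$, the loss is strictly positive (Theorem 4.2).

Section 2 introduces ladders, Section 3 characterizes the exponent, and Section 4 evaluates it. Full proofs are in Appendices A–D, and Appendix E discusses earlier work.

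## 2 Finite-memory testing as a growth problem

Fix distinct $p,q\in(0,1)$, and write $P_\theta(1)=\theta$ and $P_\theta(0)=1-\theta$. Logarithms are natural.

**Definition 2.1 (Deterministic error).** A deterministic machine has a finite set of states and an initial state. Each state $s$ has a decision in $\{p,q\}$ and a successor $s\sigma$ for each symbol $\sigma\in\{0,1\}$. The machine reads independent draws from $P_\theta$, where $\theta$ is uniform on $\{p,q\}$. Its error is the expected long-run fraction of time at which its decision differs from $\theta$. Let $e(S)$ be the least error of a machine with at most $S$ states.

**Definition 2.2 (Ladder and gain).** A ladder $w$ of length $|w|=n\ge1$ is a sequence of rungs $(\sigma_i,\ell_i)$, $1\le i\le n$, with $\sigma_i\in\{0,1\}$ and $0\le\ell_i\le i-1$. Put $R_\sigma(\theta)=P_\theta(1-\sigma)/P_\theta(\sigma)$ and

$$h_0(\theta)=1,\qquad h_i(\theta)=R_{\sigma_i}(\theta)\sum_{j=\ell_i}^{i-1}h_j(\theta).\tag{1}$$

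The gain of the ladder is $h_w(\theta):=h_n(\theta)$.

A ladder describes a machine on $\{0,\dots,n+1\}$. State $i$ moves to $i+1$ on the symbol $\sigma_i$, and to $\ell_i$ otherwise. Let $f(i)$ be the probability of reaching $n+1$ before $0$. Then $f$ is harmonic, meaning that it equals its expected value after one step, and (1) says that $f(i+1)-f(i)$ is proportional to $h_i$. A large gain therefore makes the ladder hard to climb.

**Definition 2.3 (Growth rates).** For $\lambda\ge0$, set

$$F_{p,q}(\lambda)=\begin{cases}\displaystyle\sup_w\frac{\log h_w(p)-\lambda\log h_w(q)}{|w|},&\lambda\le1,\\[3mm]\displaystyle\sup_w\frac{\lambda\log h_w(q)-\log h_w(p)}{|w|},&\lambda\ge1,\end{cases}$$

and

$$\alpha(p,q)=\inf_{\lambda\ge0}F_{p,q}(\lambda),\qquad E=\left(\frac1{\alpha(p,q)}+\frac1{\alpha(q,p)}\right)^{-1}.$$

We abbreviate $F=F_{p,q}$. Restricting the suprema to $|w|\le n$ defines $F_n$, $\alpha_n$ and $E_n$.

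**Lemma 2.4 (Basic properties).** *Both branches give $F(1)=|t_p-t_q|$. The function $F$ is finite, continuous and bounded away from zero. For $\lambda>0$,*

$$F_{q,p}(\lambda)=\lambda F_{p,q}(1/\lambda).\tag{2}$$

*The same statements hold for $F_n$ when $n\ge2$.*

## 3 Ladders and the error exponent

**Theorem 3.1 (The deterministic exponent).** *For all distinct $p,q\in(0,1)$,*

$$\lim_{S\to\infty}\frac1S\log\frac1{e(S)}=E.$$

*Moreover, for every $n\ge2$,*

$$E_n\le E\le E_n+\frac{2\log(2n+2)}n.$$

On each side of $1$, the function $F_n$ is a maximum of finitely many affine functions. The theorem therefore gives the exponent to any prescribed accuracy through finite linear programs.

### 3.1 Achievability by balanced ladders

Turning a ladder upside down inverts its gain, and placing ladders end to end multiplies their gains. We call any concatenation of ladders and mirrored ladders a *segment*.

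**Proposition 3.2 (Balanced segments).** *For every $0<a<\alpha(p,q)$ there is a segment $W$ with $h_W(q)<1$ and $h_W(p)>e^{a|W|}$. Consequently, $\liminf_S S^{-1}\log(1/e(S))\ge E$.*

Copies of $W$ placed above the initial state make the error under $p$ exponentially small. They affect the bound on the error under $q$ only by a polynomial factor. Reaching error $\delta$ thus takes about $\log(1/\delta)/\alpha(p,q)$ states on one side and $\log(1/\delta)/\alpha(q,p)$ states on the other.

### 3.2 A converse for arbitrary machines

**Proposition 3.3 (State lower bound).** *Let $0<\lambda\le\kappa$, and put $D=1/F(\lambda)+\kappa/F(\kappa)$. There is a constant $C=C(p,q,\lambda,\kappa)$ such that, for all $S$,*

$$S\ge D\log\frac1{e(S)}-C\log(S+2).$$

*Proof sketch.* Consider first a machine with two exits. Represent each state by its probabilities $(f,g)$, under $p$ and $q$, of leaving through the second exit. From a given state, inspect all states of larger $g$, up to its upper successor, and select the one seen at the smallest slope. Repeating this produces a sequence whose increments are dominated by a fractional version of (1).

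A fractional ladder is an average of ordinary ladders. The region $\{x\le cy^\lambda\}$ is convex for $\lambda\le1$, so averaging cannot improve the ratio that defines $F$. We apply this growth bound twice, to disjoint groups of states. A flow identity transfers it to recurrent machines, and a general machine splits into a transient part and recurrent classes. Appendix B gives the complete argument. $\square$

## 4 How much does determinism cost?

### 4.1 A closed form and a strict gap

Let $u(x)=\frac12(1+\sqrt{1+4x})$, the positive root of $u^2=u+x$.

**Theorem 4.1 (Closed form).** *Let $p,q\in[1/3,2/3]$ be distinct. Choose a symbol $\sigma$ with $P_q(\sigma)\ge1/2$, and let $a$ and $b$ be its odds $P_\theta(\sigma)/P_\theta(1-\sigma)$ under $p$ and $q$. Then*

$$\alpha(p,q)=\left|\log a-\frac{\log u(a)}{\log u(b)}\log b\right|.$$

*In particular, if $1/2<q\le2/3$, $p=1-q$ and $b=q/p$, then*

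$$E=\frac{\log b}2\left(1+\frac{\log u(1/b)}{\log u(b)}\right).\tag{3}$$

**Theorem 4.2 (Strict advantage of randomization).** *For all distinct $p,q\in(0,1)$ and all positive $\lambda\ne1$,*

$$F(\lambda)\le|1-\lambda|\log\left(1+e^{|t_p-\lambda t_q|/|1-\lambda|}\right).\tag{4}$$

*Consequently, $E<E_{\rm rand}$.*

### 4.2 Remarks about the exponent

**The earlier converses.** Using only $\lambda=1$ in the definition of $\alpha$ gives $E\le E_{\rm rand}$. Using only $\lambda=0$ gives $\alpha(p,q)\le-\log\min\{p,1-p\}$, and hence the bound of Berg et al. (2020). The table compares $E$ with these bounds and with the run machine analyzed in that paper.

| $(p,q)$ | Run machine | Exact exponent $E$ | Berg et al. bound | $E_{\rm rand}$ |
|---|---|---|---|---|
| $(2/5,3/5)$ | 0.203 | **0.330** | 0.458 | 0.405 |
| $(1/3,2/3)$ | 0.347 | **0.503** | 0.549 | 0.693 |
| $(1/2,2/3)$ | 0.166 | **0.284** | 0.425 | 0.347 |

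**An optimal machine.** For the biases $1/3$ and $2/3$, start in the middle of a line with absorbing ends. In the upper half, move up one state on a $1$ and down two on a $0$. In the lower half, move down one state on a $0$ and up two on a $1$. Shorten the two long moves at the junction to length one. This machine attains $E=\frac12\log(1+\sqrt3)$.

**When is the loss large?** By (3), the ratio $E/E_{\rm rand}$ tends to one as a symmetric pair of coins approaches fairness. Rare symbols behave differently. If $t_pt_q>0$, combine (4) at $\lambda=t_p/t_q$ with $E\le F(\lambda)/(1+\lambda)$ to get

$$E\le\frac{|t_p-t_q|}{|t_p+t_q|}\log2 .$$

For $q=2p\to0$, this is $O(1/\log(1/p))$, while $E_{\rm rand}$ tends to $\frac12\log2$.

## 5 Limitations and Conclusion

**Limitations.** Theorem 3.1 covers all distinct biases in $(0,1)$, but we have a closed form only on $[1/3,2/3]^2$. Elsewhere the exponent is given by a variational formula with a certified approximation error, and we do not give an efficient algorithm for evaluating it. The converse uses the fact that each state has two successors. Larger alphabets remain open, as does the exact value of $e(S)$.

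**Conclusion.** The optimal exponent of a deterministic finite-memory test between two coins is attained on a line. The two error probabilities are controlled by separate groups of states, each balanced for one of the coins, and the sizes of these groups add. The resulting exponent is always smaller than the randomized one.

## Appendix guide

Appendix A establishes the properties of ladders. Appendix B proves the converse. Appendix C constructs the machines and completes Theorem 3.1. Appendix D proves the results of Section 4, and Appendix E covers related work.

## A Foundations for the ladder bounds

### A.1 Notation

We regard $R_\sigma$ and $h_i$ as pairs, listing the value at $p$ first and the value at $q$ second. Pairs are added and multiplied coordinatewise. Write $(x,y)\preceq(x',y')$ if $x\le x'$ and $y=y'$. This relation is preserved by addition and by multiplication by nonnegative pairs.

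Two ladders are concatenated by shifting all indices of the second by the length of the first. By (1), the result is a ladder whose gain is the product of the two gains.

For $0<\lambda\le1$ and $c>0$, put

$$\mathcal C_\lambda(c)=\{(x,y):y\ge0,\ x\le cy^\lambda\}.$$

We use three elementary facts about this set.

- It is convex, contains the origin, and is closed under lowering $x$.
- A sum of $m$ of its members lies in $\mathcal C_\lambda(mc)$.
- The product of a member with a nonnegative member of $\mathcal C_\lambda(c')$ lies in $\mathcal C_\lambda(cc')$.

Let $M_n=M_n(\lambda)$ be the maximum of $1$ and all ratios $h_w(p)/h_w(q)^\lambda$ with $|w|\le n$.

### A.2 Proof of Lemma 2.4

Let $\eta=\min\{p,1-p,q,1-q\}$. We have $R_\sigma\ge\eta$. The partial sums $h_0+\dots+h_i$ grow by a factor of at most $1+R_{\sigma_i}=1/P_\theta(\sigma_i)$ at step $i$. Hence $\eta^{|w|}\le h_w\le\eta^{-|w|}$, so each branch of $F$ is finite and Lipschitz.

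Induction in (1) gives $|\log h_i(p)-\log h_i(q)|\le i|t_p-t_q|$. The two ladders of length one attain this bound with opposite signs. Both branches therefore equal $|t_p-t_q|$ at $\lambda=1$. Identity (2) is immediate from the definition.

For positivity, let $\lambda\in[0,1]$. Since $R_0=1/R_1$, one of the ladders of length one has $h_w(p)>h_w(q)^\lambda$, unless $R_1(p)=R_1(q)^\lambda$. In that case $\lambda<1$, and the ladder of length two with gain $R_1(1+R_1)$ has ratio

$$\frac{1+R_1(q)^\lambda}{(1+R_1(q))^\lambda}>1.$$

Thus $F_2>0$ on $[0,1]$. By compactness and (2), $F_2$ is bounded away from zero on $[0,\infty)$. $\square$

It follows that $M_n\le e^{nF(\lambda)}$ for all $n\ge0$, and $M_n\le e^{nF_n(\lambda)}$ for $n\ge2$.

### A.3 Rounding and approximation

**Lemma A.1 (Rounding a fractional ladder).** *Let $0<\lambda\le1$. Suppose pairs $v_0,v_1,\dots$ satisfy*

$$v_i\preceq R_{\sigma_i}\Big(\xi_i+\sum_{j<i}\tau_{ij}v_j\Big),$$

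*where $\xi_i\in\mathcal C_\lambda(c)$ and $0\le\tau_{i0}\le\dots\le\tau_{i,i-1}\le1$. Then $v_i\in\mathcal C_\lambda\big((i+1)cM_{i+1}\big)$.*

*Proof.* Unrolling the recursion gives $v_i\preceq\sum_{j\le i}G_{ij}\xi_j$, where

$$G_{ij}=R_{\sigma_j}\sum_{j=i_0<\dots<i_m=i}\ \prod_{k=1}^mR_{\sigma_{i_k}}\tau_{i_ki_{k-1}}$$

is a nonnegative pair. It suffices to show that $G_{ij}\in\mathcal C_\lambda(M_{i+1})$.

Draw independent indices $\ell_k\in\{0,\dots,k\}$ with $\Pr(\ell_k\le m)=\tau_{km}$ for $m<k$. Each product above uses every row of $\tau$ at most once. Hence $G_{ij}=\mathbb E\,\widetilde G_{ij}$, where

$$\widetilde G_{jj}=R_{\sigma_j},\qquad\widetilde G_{kj}=R_{\sigma_k}\sum_{\max(\ell_k,j)\le m<k}\widetilde G_{mj}\quad(k>j).$$

Each $\widetilde G_{kj}$ is either zero in both coordinates or positive in both. After the zero terms are deleted, the sequence $1,\widetilde G_{jj},\widetilde G_{j+1,j},\dots$ obeys (1) for some ladder. So $\widetilde G_{ij}$ is zero or is the gain of a ladder of length at most $i+1$. In both cases it lies in $\mathcal C_\lambda(M_{i+1})$. By convexity, so does its expectation. $\square$

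**Lemma A.2 (Short ladders suffice).** *For $n\ge2$, put $\varepsilon_n=2\log(2n+2)/n$. Then $F(\lambda)\le F_n(\lambda)+\max\{1,\lambda\}\varepsilon_n$ for all $\lambda\ge0$.*

*Proof.* By (2) and continuity, we may assume $0<\lambda\le1$. Take a ladder of length between $n+1$ and $2n$, and apply Lemma A.1 to $v_i=h_{n+1+i}$. The input $\xi_i$ collects the terms of (1) with index at most $n$, so it lies in $\mathcal C_\lambda((n+1)M_n)$. We obtain

$$M_{2n}\le(n+1)^2M_n^2.$$

Thus $\bar M_n:=4(n+1)^2M_n$ satisfies $\bar M_{2n}\le\bar M_n^2$, and $M_{2^jn}\le\bar M_n^{2^j}$ for every $j$. Apply this to the concatenation of $\lfloor2^jn/|w|\rfloor$ copies of any ladder $w$, and let $j\to\infty$. This gives $F(\lambda)\le n^{-1}\log\bar M_n\le F_n(\lambda)+\varepsilon_n$. $\square$

## B The converse for arbitrary machines

### B.1 Extracting a ladder

A *two-exit machine* has two disjoint nonempty sets of terminal states, called exit $0$ and exit $1$. Every other state has a successor for each symbol, and some terminal state is reachable from every state.

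Let $f(s)$ and $g(s)$ be the probabilities, under $p$ and $q$, of stopping at exit $1$ when started at $s$. Put $z(s)=(f(s),g(s))$. Both functions are harmonic at nonterminal states for their respective coins. Since both coins have full support, $f(s)=1$ if and only if $g(s)=1$.

For $0<\lambda\le1$, call a state $s$ *$(\lambda,c)$-flat* if

$$z(s)-z(s')\in\mathcal C_\lambda(c)\quad\text{whenever }g(s')\le g(s).$$

**Lemma B.1 (An initial flat state).** *If $s$ minimizes $f/g^\lambda$ among states with $g>0$, and the minimum is $c$, then $s$ is $(\lambda,c)$-flat.*

*Proof.* If $g(s')\le g(s)$, then $f(s)-f(s')\le c\big(g(s)^\lambda-g(s')^\lambda\big)\le c\big(g(s)-g(s')\big)^\lambda$. $\square$

**Lemma B.2 (Climbing).** *Let $s_0$ be $(\lambda,c)$-flat, with $g(s_0)>0$. There is a sequence of states $s_0,\dots,s_r$ with*

$$g(s_0)<g(s_1)<\dots<g(s_r)=1$$

*such that each $s_n$ is $\big(\lambda,(n+1)^2c\,e^{nF(\lambda)}\big)$-flat.*

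*Proof.* We first construct the sequence and then bound its increments. We maintain that $s_i$ minimizes $f$ among states with the same value of $g$. For $s_0$, this follows from flatness.

Suppose $g(s_i)<1$. The states $s$ with $z(s)=z(s_i)$ are nonterminal. If both successors of such a state have $g$-value $g(s_i)$, then minimality and harmonicity of $f$ force both to have $z$-value $z(s_i)$. This cannot happen at all these states, because a terminal state is reachable. So one of them has successors $s_i^-$ and $s_i^+$ with $g(s_i^-)<g(s_i)<g(s_i^+)$. Let $\sigma_i$ be the symbol leading to $s_i^+$. Harmonicity gives

$$z(s_i^+)-z(s_i)=R_{\sigma_i}\big(z(s_i)-z(s_i^-)\big).$$

Among states with $g(s_i)<g(s)\le g(s_i^+)$, choose $s_{i+1}$ to minimize the slope

$$\frac{f(s)-f(s_i)}{g(s)-g(s_i)}.$$

This state minimizes $f$ at its own level of $g$. Continue until $g=1$.

Put $v_i=z(s_{i+1})-z(s_i)$. Since $s_i^+$ was a candidate for $s_{i+1}$,

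$$v_i\preceq\rho_iR_{\sigma_i}\big(z(s_i)-z(s_i^-)\big),\qquad\rho_i:=\frac{g(s_{i+1})-g(s_i)}{g(s_i^+)-g(s_i)}\in(0,1].\tag{5}$$

We claim that every state $s$ with $g(s)\le g(s_n)$ satisfies

$$z(s_n)-z(s)\preceq\xi+\sum_{j<n}\tau_jv_j\tag{6}$$

for some $\xi\in\mathcal C_\lambda(c)$ and $0\le\tau_0\le\dots\le\tau_{n-1}\le1$. If $g(s)\le g(s_0)$, take $\xi=z(s_0)-z(s)$ and all $\tau_j=1$. Otherwise $g(s_k)<g(s)\le g(s_{k+1})$ for some $k<n$. Then $s$ was a candidate for $s_{k+1}$, so minimality of the slope gives $z(s_{k+1})-z(s)\preceq\tau_kv_k$ for some $\tau_k\in[0,1)$. Take $\xi=0$, with $\tau_j=0$ for $j<k$ and $\tau_j=1$ for $j>k$.

Substitute (6), with $n=i$ and $s=s_i^-$, into (5). Because $\rho_i\le1$, the hypotheses of Lemma A.1 hold. Hence $v_i\in\mathcal C_\lambda(ncM_n)$ for $i<n$. For $n\ge1$, the right side of (6) is a sum of $n+1$ members of this set. So $s_n$ is $(\lambda,(n+1)^2cM_n)$-flat. $\square$

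The states $s_0,\dots,s_{r-1}$ are distinct and nonterminal. We call $r$ the length of the climb.

### B.2 Machines that decide by absorption

For the rest of this appendix, fix $0<\lambda\le\kappa$ and $D$ as in Proposition 3.3. The letter $C$ denotes constants depending only on $p,q,\lambda,\kappa$.

**Lemma B.3.** *Suppose a two-exit machine has $N$ nonterminal states, and some state has $f+1-g\le\delta$, where $0<\delta\le1/4$. Then $N\ge D\log(1/\delta)-C\log(N+2)$.*

*Proof.* Exchanging both the coins and the exits sends $(f,g)$ to $(1-g,1-f)$ and preserves the hypothesis. If we also replace $(\lambda,\kappa)$ by $(1/\kappa,1/\lambda)$, then (2) shows that $D$ is unchanged. We may therefore assume $\lambda\le1$. Put $K=(N+1)^2$.

Let $s_*$ minimize $f-g$. Then $f(s_*)\le\delta$ and $1-\delta\le g(s_*)<1$. Whenever $g(s')\le g(s_*)$,

$$f(s_*)-f(s')\le\min\{\delta,\ g(s_*)-g(s')\}.$$

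Thus $s_*$ is $(\lambda,\delta^{1-\lambda})$-flat.

Consider the climb from any $(\lambda,2\delta^{1-\lambda})$-flat state with $g>0$. Its last state has $z=(1,1)$. Comparing that state with $s_*$ gives $1-\delta\le2K\delta^{1-\lambda}e^{rF(\lambda)}\delta^\lambda$. Hence

$$r\ge\frac1{F(\lambda)}\log\frac1{4K\delta}.\tag{7}$$

*Case $\kappa\ge1$.* Climb from $s_*$. All later states have $g>g(s_*)$, and hence $f>f(s_*)$ by the choice of $s_*$. Also climb from $s_*$ in the exchanged machine, with exponent $1/\kappa$. The state $s_*$ is still a minimizer there, and all later states of this second climb have $f<f(s_*)$. By (7) and (2), its length is

$$r'\ge\frac\kappa{F(\kappa)}\log\frac1{4K\delta}.$$

The two climbs share only $s_*$. Therefore $N\ge r+r'-1$, as required.

*Case $\kappa<1$.* Put

$$m=\left\lfloor\frac1{F(\kappa)}\log\frac{\delta^{-\kappa}}{2K}\right\rfloor.$$

It suffices to show that $N\ge m+r$ for some $r$ satisfying (7). If $m<0$, the climb from $s_*$ does this, so assume $m\ge0$.

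Since $f(s_*)/g(s_*)^\kappa\le2\delta$, Lemma B.1 supplies a $(\kappa,2\delta)$-flat state $s_0$ with $g(s_0)>0$. Climb from it with exponent $\kappa$. Every state of this climb with index at most $m$ is $(\kappa,\delta^{1-\kappa})$-flat. If such a state has $g\ge g(s_*)$, comparison with $s_*$ gives

$$f\le\delta+\delta^{1-\kappa}\delta^\kappa=2\delta<1.$$

In particular, the climb has not ended by index $m$.

If $g(s_m)\le g(s_*)$, set $s=s_*$. Otherwise set $s=s_m$. In the latter case, for $y=g(s)-g(s')\ge0$,

$$f(s)-f(s')\le2\delta\min\{1,(y/\delta)^\kappa\}\le2\delta(y/\delta)^\lambda,$$

because $\lambda\le\kappa$. In both cases $s$ is $(\lambda,2\delta^{1-\lambda})$-flat and $g(s)\ge g(s_m)$. The climb from $s$ with exponent $\lambda$ satisfies (7) and avoids $s_0,\dots,s_{m-1}$. Thus $N\ge m+r$. $\square$

### B.3 Recurrent machines

Consider a strongly connected machine with $N$ states and stationary laws $\pi_p,\pi_q$.

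**Lemma B.4 (States in a strip).** *Let $\mu\in\{\lambda,\kappa\}$ and $\phi=\log\pi_p-\mu\log\pi_q$. If $\min\phi\le A<B\le\max\phi$, then*

$$\#\{s:A<\phi(s)<B\}\ge\frac{B-A}{F(\mu)}-C\log(N+2).$$

*Proof.* The case $\mu>1$ follows from the case $\mu<1$ by exchanging the coins, replacing $\phi$ by $-\phi/\mu$, and using (2). So assume $\mu\le1$.

Declare $T_0=\{\phi\ge B\}$ to be exit $0$ and $T_1=\{\phi\le A\}$ to be exit $1$. Let $n$ count the other states. Put $K=(N+1)^2$ and $c=\min_{g>0}f/g^\mu>0$. By Lemmas B.1 and B.2, every state satisfies

$$f\ge cg^\mu,\qquad1-f\le Kc\,e^{nF(\mu)}(1-g)^\mu.\tag{8}$$

In the original stationary chain, the expected one-step change of $f$ is zero. Since $f$ is harmonic outside $T_0\cup T_1$,

$$J_p:=\sum_{s\in T_0,\sigma}\pi_p(s)P_p(\sigma)f(s\sigma)=\sum_{s\in T_1,\sigma}\pi_p(s)P_p(\sigma)\big(1-f(s\sigma)\big).$$

The same identity with $q$ and $g$ defines $J_q$, which is positive by strong connectivity.

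With $\eta$ as in Appendix A.2, we have $\eta\le P_p(\sigma)/P_q(\sigma)^\mu\le1/\eta$. Apply the first inequality in (8) to the first sum, and use subadditivity of $x^\mu$. Apply the second inequality to the second sum, which has at most $2N$ terms. This gives

$$\eta\,c\,e^BJ_q^\mu\le J_p\le2N\eta^{-1}Kc\,e^{A+nF(\mu)}J_q^\mu.$$

Therefore $B-A\le nF(\mu)+\log(2NK/\eta^2)$. $\square$

**Lemma B.5.** *If $\delta=\sum_s\min\{\pi_p(s),\pi_q(s)\}$, then $N\ge D\log(1/\delta)-C\log(N+2)$.*

*Proof.* We may assume $T:=\log\frac1{N\delta}>0$, since the claim is otherwise trivial. Put $x=\log(\pi_p/\delta)$ and $y=\log(\pi_q/\delta)$. No state has both $x>0$ and $y>0$. A most likely state under $p$ thus has $x\ge T$ and $y\le0$. A most likely state under $q$ has $y\ge T$ and $x\le0$.

Lemma B.4 therefore applies to the strips

$$0<x-\lambda y<T\qquad\text{and}\qquad-\kappa T<x-\kappa y<0.$$

Up to $C\log(N+2)$, they contain at least $T/F(\lambda)$ and $\kappa T/F(\kappa)$ states. A state in both would satisfy $\lambda y<x<\kappa y$. Since $\lambda\le\kappa$, this forces $y>0$ and then $x>0$, which is impossible. So the two counts add. $\square$

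### B.4 Proof of Proposition 3.3

Take a machine with at most $S$ states and error $e(S)$, and discard its unreachable states. Its recurrent classes are the same under both coins. Let $a_j,b_j>0$ be the probabilities of entering class $j$ under $p$ and $q$. Let $\delta_j$ be the overlap of the two stationary laws of that class, as in Lemma B.5. For any assignment of decisions,

$$e(S)\ge\frac12\sum_j\min\{a_j,b_j\}\,\delta_j.$$

Put $\delta_0=\sum_j\min\{a_j,b_j\}$. There are at most $S$ classes, so some class $k$ satisfies $e(S)\ge\delta_0\delta_k/(2S)$.

We claim that there are at least $D\log(1/\delta_0)-C\log(S+2)$ transient states. This is trivial if $\delta_0>1/4$. Otherwise, let exit $1$ consist of the classes with $b_j>a_j$, and exit $0$ of the remaining classes. Both exits are nonempty because $\delta_0<1$. The initial state has $f+1-g=\delta_0$, so Lemma B.3 proves the claim.

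By Lemma B.5, class $k$ has at least $D\log(1/\delta_k)-C\log(S+2)$ further states. Adding the two bounds proves the proposition. $\square$

## C Achievability and the main theorem

### C.1 Proof of Proposition 3.2

We first make the operations on segments precise. A segment of length $n$ has interior states $1,\dots,n$. Each has one higher and one lower successor in $\{0,\dots,n+1\}$. For each coin, the segment carries positive increments $h_0=1,h_1,\dots,h_n$ whose partial sums are harmonic at the interior states. Its gain is $h_n$.

The reflection $i\mapsto n+1-i$ reverses the increments and so inverts the gain. To append a second segment, identify its states $0,1$ with the states $n,n+1$ of the first, and scale its increments by $h_n$. Every interior state keeps its own transitions and its harmonic equation. Thus lengths add and gains multiply.

Let $\mathcal K$ be the convex hull of all points $\pm|w|^{-1}(\log h_w(p),\log h_w(q))$. Suppose that $\mathcal K$ misses the open quadrant $\{x>a,\ y<0\}$. Separation gives $\mu,\nu\ge0$, not both zero, with $\mu x-\nu y\le\mu a$ on $\mathcal K$. By symmetry, $|\mu x-\nu y|\le\mu a$ there.

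We cannot have $\mu=0$, because the gains $R_1(q)$ and $R_1(q)(1+R_1(q))$ are not both $1$. Hence $F(\nu/\mu)\le a$, which contradicts $a<\alpha(p,q)$. So a finite convex combination of these points lies in the quadrant, and its weights can be taken rational. Concatenate the corresponding ladders and mirrored ladders, with multiplicities proportional to weight divided by length. This gives $W$.

In the same way, for $0<b<\alpha(q,p)$ there is a segment $W'$ with $h_{W'}(p)<1$ and $h_{W'}(q)>e^{b|W'|}$. Concatenate $k'$ mirrored copies of $W'$, followed by $k$ copies of $W$. Make both ends absorbing, with decision $p$ at the bottom and $q$ at the top. Start at the first state of the first copy of $W$. Absorption is certain, because every interior state has a higher successor.

Normalize the increment just below the initial state to be $1$. Under $p$, all lower increments are bounded by a constant depending only on $W'$, and the top increment is at least $e^{ak|W|}$. The probability of absorption at the top is the sum of the lower increments divided by the sum of all increments. If the machine has at most $S$ states, this is $O(Se^{-ak|W|})$. Symmetrically, the error under $q$ is $O(Se^{-bk'|W'|})$.

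Choose $k|W|=\frac b{a+b}S-O(1)$ and $k'|W'|=\frac a{a+b}S-O(1)$. The exponent is at least $ab/(a+b)$. Now let $a\uparrow\alpha(p,q)$ and $b\uparrow\alpha(q,p)$. $\square$

### C.2 Proof of Theorem 3.1

By Lemma 2.4,

$$\frac1E=\sup_{\lambda,\kappa>0}\left(\frac1{F(\lambda)}+\frac\kappa{F(\kappa)}\right).$$

The supremum may be restricted to $\lambda\le\kappa$. Indeed, suppose $\lambda>\kappa$. If $F(\kappa)\le F(\lambda)$, replace $\lambda$ by $\kappa$. Otherwise replace $\kappa$ by $\lambda$. Neither replacement decreases the sum. Propositions 3.2 and 3.3 now give the limit.

The inequality $E_n\le E$ is immediate. For the other bound, (2) gives $F_n(\lambda)\ge\max\{\alpha_n(p,q),\lambda\alpha_n(q,p)\}$. Hence $1+\lambda\le F_n(\lambda)/E_n$, and Lemma A.2 yields

$$F(\lambda)\le F_n(\lambda)\,(1+\varepsilon_n/E_n).$$

Take the infimum over $\lambda$, and repeat with the coins exchanged. We obtain $E\le E_n(1+\varepsilon_n/E_n)=E_n+\varepsilon_n$. $\square$

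## D Proofs for Section 4

### D.1 An extremal inequality for ladders

**Lemma D.1.** *Suppose a symbol $\sigma$ has odds $a$ under $p$ and $b$ under $q$, with $0<a<b\le2$. Put $\lambda=\log u(a)/\log u(b)\in(0,1)$. Then $F(\lambda)=\lambda\log b-\log a$.*

*Proof.* The ladder with the single rung $(\sigma,0)$ gives the lower bound. For the upper bound, we prove an invariant for all the sums that the next rung of a ladder could use.

Put $U=u(b)\le2$ and $V=u(a)=U^\lambda$, so that $b=U(U-1)$ and $a=V(V-1)$. Define

$$\omega=a/b^\lambda,\qquad\psi(x)=x^\lambda+\omega(1-x)^\lambda\quad(0\le x\le1).$$

The function $\psi$ is concave, $\psi(1)=1$, and $\psi(1/U)=1/V+a/V^2=1$. It is therefore nondecreasing and at most $1$ on $[0,1/U]$. In particular, $\omega=\psi(0)\le1$.

Fix a ladder and let $T$ be the pair $(a,b)$. Define

$$Y_i=T^ih_i,\qquad Z_{i,\ell}=T^i\sum_{j=\ell}^ih_j\quad(0\le\ell\le i).$$

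For a positive pair $Z$, write $\Gamma(Z)=Z(p)/Z(q)^\lambda$. We claim that

$$\Gamma(Z_{i,\ell})\le\min\left\{1,\ \psi\!\left(\frac{Y_i(q)}{Z_{i,\ell}(q)}\right)\right\}.\tag{9}$$

At $\ell=i$ this gives $h_i(p)/h_i(q)^\lambda\le(b^\lambda/a)^i$, which proves the lemma.

The claim holds at $i=0$. Assume it at $i$, and put $Z_*=Z_{i,\ell_{i+1}}$. By (1),

$$Y_{i+1}=\begin{cases}Z_*,&\sigma_{i+1}=\sigma,\\T^2Z_*,&\sigma_{i+1}\ne\sigma.\end{cases}$$

Since $\Gamma(T)=\omega\le1$, we have $\Gamma(Y_{i+1})\le1$. This is (9) for $Z_{i+1,i+1}$.

Every other new sum has the form $Z'=Y_{i+1}+TZ$ with $Z=Z_{i,\ell}$. With $x=Y_{i+1}(q)/Z'(q)$,

$$\Gamma(Z')=\Gamma(Y_{i+1})x^\lambda+\omega\Gamma(Z)(1-x)^\lambda\le\psi(x).\tag{10}$$

This finishes the induction step if $x\le1/U$. It remains to show that $\Gamma(Z')\le1$ when $x>1/U\ge1/2$.

If $\sigma_{i+1}\ne\sigma$, then $\Gamma(Y_{i+1})\le\omega^2$. So (10) gives $\Gamma(Z')\le\omega\psi(1-x)\le1$, because $1-x<1/2\le1/U$.

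If $\sigma_{i+1}=\sigma$, put $r=Z(q)/Z_*(q)$. Then $x=1/(1+br)$, so $x>1/U$ means $r<1/U$. Since $Y_i(q)\le Z(q)$, the induction hypothesis and monotonicity of $\psi$ give $\Gamma(Z_*)\le\psi(r)$. With $y=r/(1+br)<U^{-2}$, equation (10) yields

$$\Gamma(Z')\le\frac{\psi(r)+ar^\lambda}{(1+br)^\lambda}=(1+a)y^\lambda+\omega\big(1-(1+b)y\big)^\lambda=:\chi(y).$$

The function $\chi$ is concave. Using $1-(1+b)U^{-2}=bU^{-3}$, we compute

$$\chi(U^{-2})=\frac{1+a}{V^2}+\frac a{V^3}=1$$

and

$$\chi'(U^{-2})=\frac{\lambda aU^2}{V^3}\left[\frac{(1+a)V}a-\frac{(1+b)U}b\right].$$

The bracket equals $V+\frac1{V-1}-U-\frac1{U-1}$. It is nonnegative, because $s+\frac1{s-1}$ decreases on $(1,2]$ and $1<V<U\le2$. By concavity, $\chi(y)\le1$ for $y\le U^{-2}$. This completes the induction. $\square$

### D.2 Proof of Theorem 4.1

Here $1\le b\le2$ and $a\le2$. Put $\lambda=\log u(a)/\log u(b)$ and $\Delta=\lambda\log b-\log a$.

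If $a<b$, then $\lambda<1$, and Lemma D.1 gives $F(\lambda)=\Delta$. If $a>b$, then $\lambda>1$, and Lemma D.1 with the coins exchanged gives $F(\lambda)=-\Delta$ by (2). Since $F>0$, in both cases $\alpha(p,q)\le F(\lambda)=|\Delta|$.

For the lower bound, use the symbol $\sigma$ on every rung. Under a coin for which $\sigma$ has odds $x$, the choice $\ell_i=i-1$ has logarithmic gain $-\log x$ per rung. The choice $\ell_i=\max\{i-2,0\}$ gives the recursion $h_i=(h_{i-1}+h_{i-2})/x$. Its logarithmic gain per rung tends to $\log u(x)-\log x$.

Concatenate long ladders of these two kinds, giving the second a fraction $\log b/\log u(b)$ of the rungs. This fraction lies in $[0,1]$, because $1\le b\le u(b)$ when $1\le b\le2$. The pair of logarithmic gains per rung tends to $(\Delta,0)$.

If $a<b$, these ladders show that $F(\mu)\ge\Delta$ for $\mu\le1$. For $\mu\ge1$, a ladder of length one gives $F(\mu)\ge\mu\log b-\log a\ge\Delta$.

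If $a>b$, they show that $F(\mu)\ge-\Delta$ for $\mu\ge1$. For $\mu\le1$, a ladder of length one gives $F(\mu)\ge\log a-\mu\log b\ge-\Delta$.

Thus $\alpha(p,q)=|\Delta|$. For symmetric coins, $a=1/b$ and $\alpha(q,p)=\alpha(p,q)$, which gives (3). $\square$

### D.3 Proof of Theorem 4.2

By (2), it suffices to prove (4) for $\lambda<1$. Unrolling (1) writes $h_w$ as a sum of products $\prod_{i\in J}R_{\sigma_i}$. The sum runs over a family of subsets $J\subseteq\{1,\dots,|w|\}$ that does not depend on the coin.

With $m=e^{|t_p-\lambda t_q|}$, we have $R_\sigma(p)\le mR_\sigma(q)^\lambda$ for both symbols. Hölder's inequality gives

$$h_w(p)\le h_w(q)^\lambda\Big(\sum_Jm^{|J|/(1-\lambda)}\Big)^{1-\lambda}\le h_w(q)^\lambda\big(1+m^{1/(1-\lambda)}\big)^{(1-\lambda)|w|},$$

which proves (4).

As $\lambda\to1$, the right side of (4) equals $|t_p-\lambda t_q|+o(|1-\lambda|)$. If $q\ne1/2$, the first term has nonzero slope at $\lambda=1$, so $\alpha(p,q)<|t_p-t_q|$. Likewise $\alpha(q,p)<|t_p-t_q|$ if $p\ne1/2$. At least one of these cases holds, and both rates are always at most $|t_p-t_q|$. Hence $E<E_{\rm rand}$. $\square$

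## E Related work and connections

**Randomized finite-memory tests.** Hellman and Cover (1970) bound the spread of stationary likelihood ratios by balancing probability flow across cuts. Lemma B.4 builds on that idea. It weights the two stationary laws unequally and controls the flow across a whole strip through Lemma B.2. Hellman and Cover (1971) and Hellman (1972) study how much memory randomization can save.

**Deterministic constructions.** The run machine of Shubert (1974) waits for a long run of one symbol or the other, and so uses ladders that fall all the way back. Chandrasekaran and Lam (1975) construct further deterministic machines for symmetric coins. Walks with unequal upward and downward steps are also familiar from cumulative-sum tests (Page, 1954). We do not claim such machines as new. What is new is the proof that suitably balanced ladders are optimal among all automata, and the evaluation of the optimum. Managoli and Prabhakaran (2026) determine the randomized exponent for adversarial sources and extend deterministic achievability bounds to that setting.

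**Deterministic converses.** The closest result is that of Berg et al. (2020), whose bound shows that the ratio of the randomized to the deterministic exponent can be unbounded. They also treat reducible machines through their recurrent classes, as we do in Appendix B.4. Their bound and the Hellman–Cover bound correspond to $\lambda=0$ and $\lambda=1$ in Definition 2.3.

**Other finite-memory problems.** For estimating a bias, Leighton and Rivest (1986) and Berg et al. (2021) show that randomized and deterministic machines both have risk of order $1/S$. Time-dependent updates change the testing problem, since a constant number of states then gives vanishing error (Cover, 1969). Representing states geometrically by their acceptance probabilities is a known technique in that setting; see, for example, Braverman et al. (2021).
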